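# A Short Proof of the NP-completeness of Minimum Binary Decision Diagram Identification

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An ordered binary decision diagram (BDD) [1, 2] computes a Boolean function by testing its variables in a prescribed order. When only some values of the function are specified, as in logic synthesis or in learning from examples, one wants to choose the other values so that the diagram is small.

Takenaga and Yajima [3] proved that this problem is NP-complete for a fixed variable ordering, whether the diagram is measured by its width or by its number of nodes. They use two reductions from graph coloring. For a graph with $N$ vertices these have $\Theta(N^5)$ and $\Theta(N^6)$ examples, and each is analyzed by determining, over five ranges of levels, which partial functions can be merged.

The number of nodes has since been studied by Sauerhoff and Wegener [4], by Hirata, Shimozono and Shinohara [5], who prove hardness of approximation, and by Kristensen and Miltersen [6], who treat truth tables as input. For this measure a very short proof is known, based on Haussler's encoding of set cover [7]; Stein and Andres [8] attribute the set cover reduction for BDDs to [5]. That encoding says nothing about width, since its examples are always satisfied by a disjunction, which has width 2.

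In this paper we prove both theorems of [3] with one construction and one lemma. A coloring gives a BDD that is just a counter modulo the number of colors. Conversely, the nodes in one level of any consistent BDD color the graph. Since the counter is narrow in every level, no level has to be inflated until it dominates the others, and no analysis of merging is needed. The gain lies in the width theorem and in having a single argument for both measures. The theorem on the number of nodes takes three further lines, although we do not claim to improve on the set cover proof for that measure taken alone.

The ingredients have precedents. Reading colors off the nodes of a level is the idea of [3]. One variable per vertex is used by Pitt and Valiant [9], and cyclic counters serve as small consistent automata in Pitt and Warmuth [10]. Forcing a test by changing bits of an all-zero string is the mechanism of the set cover reduction. A long middle block that makes each color expensive is also a known device in the line of work following [5]; see Dumitru, Yoshinaka and Shinohara [11] for a recent use. Our contribution is to combine these so that the minimum width is the chromatic number itself.

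## 2 Binary Decision Diagrams

Fix an ordering of $n$ Boolean variables. A *BDD* is a rooted directed acyclic graph with *variable nodes* in levels $1,\dots,n$ and two *value nodes*, the 0-node and the 1-node, in level $n+1$. A node in level $i$ tests the $i$-th variable. It has a 0-edge and a 1-edge, each leading to a later level. An assignment determines a path from the root, and the value node at which this path ends gives the value of the BDD.

A BDD is *dense* if no edge skips a level. As in [3], the width of level $i$ is the number of its nodes plus the number of edges that skip it, and the *width* of the BDD is the maximum over $1\le i\le n$. Thus the width of a level is at least its number of nodes, with equality in a dense BDD.

When counting nodes we omit the value nodes. Including them would only shift the bounds by 2.

## 3 Minimum Binary Decision Diagram Identification

### 3.1 NP-completeness of the Two Problems

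An *example* is a pair $\langle w,b\rangle$ with $w\in\{0,1\}^n$ and $b\in\{0,1\}$. A BDD is *consistent* with a set of examples if it has value $b$ on $w$ for each of them. The variables are ordered as the bits of $w$.

**Definition:** MINIMUM WIDTH BDD IDENTIFICATION
Input: Examples $EX$ and a bound $k\ge1$.
Output: Does some BDD consistent with $EX$ have width at most $k$?

**Definition:** MINIMUM BDD IDENTIFICATION
Input: Examples $EX$ and a bound $k\ge1$.
Output: Does some BDD consistent with $EX$ have at most $k$ nodes?

A *$k$-coloring* of a simple graph $G$ gives each vertex one of $k$ colors so that adjacent vertices have different colors. The least possible $k$ is denoted by $\chi(G)$. The only outside result we use is that deciding whether $\chi(G)\le3$ is NP-complete [12].

**Theorem 1** MINIMUM WIDTH BDD IDENTIFICATION is NP-complete, even for $k=3$.

**Proof** We begin with membership in NP. We may assume that $EX$ is nonempty and gives no assignment two values. The tree of prefixes of the examples, with each missing edge directed to the same node as its sibling edge, gives a consistent dense BDD with at most $n|EX|$ nodes. So the answer is yes if $k\ge n|EX|$. Otherwise a BDD meeting the bound has at most $nk<n^2|EX|$ nodes, and we can guess and check it.

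For hardness, let $G=(V,E)$ be a graph with $V=\{1,\dots,N\}$, and let $L\ge1$. The variables, in order, are
$$x_1,\dots,x_N,\quad z_1,\dots,z_L,\quad y_1,\dots,y_N .$$
In each of the three blocks, write $\mathbf 0$ for the all-zero string and $e_i$ for the string whose only 1 is in position $i$. Let $EX(G,L)$ consist of the examples

$$
\begin{array}{lll}
\langle e_v\cdot \mathbf 0\cdot e_v,\ 1\rangle & (v\in V), & \qquad(1)\\[2pt]
\langle e_u\cdot \mathbf 0\cdot e_v,\ 0\rangle & (\{u,v\}\in E), & \qquad(2)\\[2pt]
\langle e_v\cdot e_t\cdot e_v,\ 0\rangle & (v\in V,\ 1\le t\le L), & \qquad(3)
\end{array}
$$

where (2) includes both orders of each edge. They can be listed in time polynomial in $N$ and $L$.

**Lemma 1**

(a) If $G$ has a $k$-coloring, $k\ge2$, then some dense BDD with at most $k$ nodes in each level is consistent with $EX(G,L)$.

(b) Every BDD consistent with $EX(G,L)$ has, for each $t$, at least $\chi(G)$ nodes that test $z_t$.

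**Proof of Lemma 1** (a) Let $c:V\to\{0,\dots,k-1\}$ be a coloring. Consider the function that has value 1 exactly when
$$\sum_{v}c(v)\,x_v+\sum_{t}z_t-\sum_{v}c(v)\,y_v\equiv0\pmod k .$$
On (1), (2) and (3) the left side equals $0$, $c(u)-c(v)$ and $1$, respectively. Only the first is divisible by $k$, so the function agrees with all the examples. A dense BDD computes it by keeping the partial sum modulo $k$, with one node in each level for each residue that can occur there.

(b) Fix $t$. The path of $e_v\cdot\mathbf 0\cdot e_v$ contains a node that tests $z_t$, because by (1) and (3) changing $z_t$ changes the value. Call this node $p(v)$.

If $p(u)=p(v)$, then $e_u\cdot\mathbf 0\cdot e_v$ follows the path of $e_u\cdot\mathbf 0\cdot e_u$ down to this node, and the path of $e_v\cdot\mathbf 0\cdot e_v$ from there to the 1-node. By (2), $\{u,v\}\notin E$. Hence $p$ is a coloring of $G$, and it takes at least $\chi(G)$ values. □

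Now take $L=1$. By Lemma 1, a consistent BDD of width at most 3 exists if and only if $\chi(G)\le3$. This proves Theorem 1. □

The lemma also shows that, when $G$ has an edge, the minimum width is exactly $\chi(G)$, and so is the minimum width of level $N+1$ alone. This recovers the observation in [3] that minimizing the width of one given level is already hard.

**Theorem 2** MINIMUM BDD IDENTIFICATION is NP-complete.

**Proof** The argument for membership in NP applies unchanged. For hardness, take $EX(G,7N)$, which has $9N$ variables, and the bound $27N$. If $\chi(G)\le3$, Lemma 1(a) gives a consistent BDD with at most $3\cdot9N=27N$ nodes. If $\chi(G)\ge4$, Lemma 1(b) shows that every consistent BDD has at least $4\cdot7N=28N$ nodes. □

This completes the proof of the two theorems. The next two subsections recover further consequences of the reductions in [3].

### 3.2 Hardness of Learning

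A class of BDDs is *PAC-learnable* [13, 9] if there is an algorithm with the following property. It receives assignments drawn from an arbitrary distribution and labeled by an unknown member of the class. With probability at least $1-\delta$, it outputs a member of the same class whose error under that distribution is at most $\epsilon$. For the classes below, the ordering is fixed and the time must be polynomial in $n$, $k$, $1/\epsilon$ and $1/\delta$.

**Corollary 1** Unless NP = RP, neither BDDs of width at most $k$ nor BDDs with at most $k$ nodes are PAC-learnable. For width, this holds already for $k=3$.

**Proof** We use the argument of [9]. Given $G$, form the instance $(EX,k)$ of Theorem 1 or Theorem 2. Run the learner, up to its time bound, on the uniform distribution over $EX$ with $\epsilon=1/(|EX|+1)$ and $\delta=1/3$. Accept if it outputs a consistent BDD meeting the bound $k$.

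If $\chi(G)>3$, there is no such BDD. If $\chi(G)\le3$, the labels come from a member of the class. With probability at least $2/3$ the output then has error less than $1/|EX|$, and so is consistent. Thus 3-colorability is in RP. □

### 3.3 Examples Given as a Truth Table

The instances in [3] have only $O(\log N)$ variables, although the theorems stated there do not require this. Our argument also gives this property if the vertices are written in binary and the middle block is an equality test. For the number of nodes, the following statement is the subject of [6].

**Proposition 1** Both problems remain NP-hard when the input lists all $2^n$ assignments, each marked 0, 1 or unspecified.

**Proof** Adding isolated vertices, let $V=\{0,1\}^\ell$ and $N=2^\ell\ge2$. For $u,v\in V$ and $a,b\in\{0,1\}^{\ell+1}$, mark $u\cdot a\cdot b\cdot v$ with 1 if $u=v$ and $a=b$, and with 0 if $\{u,v\}\in E$ or $a\ne b$. Leave the rest unspecified. The table has $4N^4$ entries.

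Let $Q$ be the BDD that tests $a=b$ by remembering the *pending* bits of $a$, those read but not yet compared, and going to the 0-node at the first mismatch. Its levels have $1,2,\dots,N,2N,N,\dots,2$ nodes. Call these numbers $q_t$. Their sum is $S=6N-3$.

Suppose that $c$ is a 3-coloring. Read $u$ with a complete tree and enter copy $c(u)$ of three copies of $Q$. Replace the 1-node of copy $j$ by a complete tree that tests $c(v)=j$. This BDD is consistent and has $3S+4(N-1)<4S$ nodes. To bound the width, route the mismatch edges to the 0-node through one common chain, with one new node in each level after the widest level of $Q$. The result is dense and has width $6N$.

Conversely, take a consistent BDD and the $t$-th level of the middle block. The path of each $v\cdot a\cdot a\cdot v$ has a node in this level, since changing that bit changes the value. Suppose that the paths of $u\cdot a\cdot a\cdot u$ and $v\cdot a'\cdot a'\cdot v$ share this node. Joining them as in Lemma 1(b) gives an assignment with value 1. Hence $\{u,v\}\notin E$, and $a,a'$ agree on the pending bits. So the $q_t$ values of the pending bits use disjoint sets of nodes, and for each fixed $a$ the nodes color $G$. The level therefore has at least $\chi(G)\,q_t$ nodes.

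If $\chi(G)\ge4$, the BDD thus has width at least $8N$ and at least $4S$ nodes. The bounds $6N$ and $4S-1$ give the two reductions. □

## 4 Conclusion

Both NP-completeness theorems of Takenaga and Yajima follow from three families of examples, in which each assignment has at most three 1s. A modular counter gives the upper bound, and joining two paths at a common node gives the lower bound. The counter is dense and the lower bound holds for all BDDs, so the theorems also hold when only dense BDDs are admitted. The width problem is NP-complete already for width 3.
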